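# Sampling Thresholds for Compressive Phase Retrieval from Fourier Measurements of Prime-Power Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many frequencies are needed to identify a $k$-sparse signal in $\mathbb C^N$ from its Fourier intensities behind $S$ masks. Let $N$ be a prime power and let $k\ge2$ divide $N$. Generic complex masks identify almost every signal on every unknown support if and only if $S\rho\ge 2k$, where $\rho$ counts the residues of the sampled frequencies modulo $k$. No other masks do better. For $S\ge3$ and random frequencies, this gives the sharp threshold $k\ln\frac{S}{S-2}$ as $k\to\infty$, independently of $N$. If $N$ is a power of two and $k$ is large, identifying *every* $k$-sparse signal is impossible with three masks. It takes $\Theta(k\log k)$ random frequencies with four masks and $\Theta(k)$ with five. All results concern uniqueness from exact data, and no efficient decoder is claimed.

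## 1. Introduction

In a common optical experiment, a wave passes through a mask and a lens, and a detector records the intensity of its Fourier transform. The experiment is repeated with $S$ masks. If the signal $x\in\mathbb C^N$ is $k$-sparse, it should be enough to read the detector at a few frequencies. Yapar, Pohl and Boche [1] showed that four masks and $Ck\log N$ random frequencies suffice, provided that a fixed reference entry of $x$ is nonzero. We study how far the number of masks and the number of frequencies can be reduced, and what it costs to drop the reference entry.

Much is known when the measurement vectors are unconstrained. In $\mathbb C^d$, identifying almost every signal takes exactly $2d$ intensities [2, 3], and identifying every signal takes $4d-O(\log d)$ [4, 5]. All $k$-sparse signals are identified by $4k-2$ generic vectors [6, 7]. These sufficiency results do not apply to a few masks, because the vectors belonging to one mask cannot be varied independently.

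For Fourier measurements, Bandeira, Chen and Mixon [8] recover every signal from $O(\log N)$ masks and all frequencies. Without masks, $O(k^2)$ samples identify suitable collision-free sparse signals up to the trivial ambiguities [9]. Schemes with $O(k)$ intensities use several masks and lenses in series [10], or interference along the edges of an expander graph [11]. To our knowledge, no matching bounds were known for a fixed number of masks and random frequencies, which is the setting of [1].

We give such bounds for prime-power lengths. The table shows the number of independent random frequencies needed with the best masks, to first order as $k\to\infty$. It assumes that $N$ is a power of two and that $2k$ divides $N$.

| Masks | Almost every signal, on every unknown support | Every signal, support known | Every signal, support unknown |
|---|---|---|---|
| $1$ | impossible | impossible | impossible |
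| $2$ | $k\ln k$ | impossible | impossible |
| $3$ | $k\ln 3$ | impossible | impossible |
| $4$ | $k\ln 2$ | $k\ln k$ | between $k\ln k$ and $2k\ln k$ |
| $S\ge5$ | $k\ln\frac S{S-2}$ | $k\ln\frac S{S-4}$ | between $k\ln\frac S{S-4}$ and $2k\ln\frac S{S-4}$ |

Thus four random masks identify any fixed signal from about $2.77k$ intensities in total, with no reference entry. The masks of [1] need at least $(1-o(1))k\ln k$ frequencies for the same task, even if the reference entry is nonzero.

The lower bounds combine [3, 5] with the familiar obstruction of signals supported on a subgroup [14]. Our main contribution is the converse: up to the factor two in the last column, no support is harder than a subgroup. This is a phaseless counterpart of the description of universal sampling sets of prime-power length in [12, 13].

The proof borrows several ideas. We reduce a root of unity modulo a prime, as in Tao's proof of Chebotarev's theorem [15], and we pass to complex matrices of rank two, as in [4]. Translation orbits on elliptic curves replace the missing roots of unity, as they do in finite field arithmetic [18]. The last step of the proof of Theorem 2 adapts the two-line and two-circle arguments of [16, 17].

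## 2. Signal Model and Notations

**Notations.** Signals are indexed by $\mathbb Z_N=\{0,\dots,N-1\}$, so the reference entry of [1] is $x[0]$. With $\omega=\mathrm e^{-2\pi \mathrm i/N}$, we put
$$\widehat x[l]=\sum_n x[n]\,\omega^{ln}.$$
We write $\mathbb C^T$ for the signals supported in $T$, $\Sigma_k^N$ for those with at most $k$ nonzero entries, $\odot$ for the entrywise product, and $\mathbb T$ for the unit circle. The standard basis vectors are $e_n$. If $K$ divides $N$ and $\mathcal L\subset\mathbb Z_N$, then
$$\rho_K(\mathcal L)=\big|\{\,l \bmod K : l\in\mathcal L\,\}\big| .$$

**Problem Statement.** Given masks $p_1,\dots,p_S\in\mathbb C^N$ and a frequency set $\mathcal L$, we observe the $S|\mathcal L|$ intensities
$$b_{s,l}(x)=\big|\widehat{p_s\odot x}\,[l]\big|^2,\qquad s=1,\dots,S,\quad l\in\mathcal L .$$
A signal $x\in\Sigma_k^N$ is *determined* if every $y\in\Sigma_k^N$ with $b(y)=b(x)$ lies in $\mathbb Tx$. The columns of the table refer to the following properties.

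- **(A)** For every $T$ with $1\le |T|\le k$, almost every $x\in\mathbb C^T$ is determined.
- **(B)** For every $T$ with $|T|=k$, the map $b$ is injective on $\mathbb C^T/\mathbb T$.
- **(C)** Every $x\in\Sigma^N_k$ is determined.

Clearly (C) implies (A) and (B). "Almost all masks" refers to Lebesgue measure on $\mathbb C^{SN}$. For each $N$ there are finitely many pairs $(k,\mathcal L)$, so the exceptional null sets below can be chosen independently of $k$ and $\mathcal L$.

## 3. General Approach

### 3.1. Lower bounds

Let $k\ge2$ divide $N$, and let $\Gamma=(N/k)\mathbb Z_N$ be the subgroup of order $k$. For $x\in\mathbb C^\Gamma$, the value $b_{s,l}(x)$ depends on $l$ only modulo $k$. Whatever the masks are, the data of such a signal therefore amount to
$$m=S\rho_k(\mathcal L) \tag{1}$$
intensities $|\langle x,\varphi_j\rangle|^2$ in a space of dimension $k$. We use two known facts about arbitrary vectors $\varphi_1,\dots,\varphi_m\in\mathbb C^k$.

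- **(F1)** If $m\le 2k-1$, the signals that are identified up to phase form a null set [3, Theorem 1.2].
- **(F2)** If all signals are identified up to phase, then $m\ge 4k-2\sigma-3$, where $\sigma\le\log_2k$ is the number of ones in the binary expansion of $k-1$ [5].

For $m\le2k-2$, which is all that Theorem 3 needs, (F1) is elementary. Outside a null set the intensity map has locally constant rank, and its fibers there have real dimension at least two.

The upper bounds take two steps. First we pass to positive characteristic, where all supports look alike. Then we construct masks there from an elliptic curve. For the rest of this section, $N$ is a power of a prime $q$, and $K\ge2$ divides $N$.

### 3.2. Step 1: Reduction modulo $q$

Let $R=\mathbb Z[\omega]$, and let $\mathbb F$ be an uncountable algebraically closed field of characteristic $q$. The $N$th cyclotomic polynomial takes the value $q$ at $1$. Hence $\omega\mapsto1$ defines a ring homomorphism $R\to\mathbb F$, which we call *reduction*.

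**Lemma 1.** *Consider finitely many polynomial equations over $R$ in unknowns $u$ and in two $d$-tuples of parameters $t,\tilde t$. Suppose that each equation is homogeneous of positive degree in $u$. Suppose also that, for some $t,\tilde t\in\mathbb F^d$, the reduced system has only the solution $u=0$ over $\mathbb F$. Then, for almost every $t\in\mathbb C^d$, the system with $\tilde t=\overline t$ has only the solution $u=0$ over $\mathbb C$.*

*Proof.* By elimination theory [19, Theorem I.5.7A], a homogeneous system has a nonzero solution over an algebraically closed field exactly when certain polynomials in its coefficients all vanish. These polynomials have integer coefficients and do not depend on the field. For our system they become elements of $R[t,\tilde t]$. By hypothesis one of them, say $P$, has nonzero reduction, so $P\neq0$. Then $P(t,\overline t)$ is a nonzero polynomial in $\operatorname{Re}t$ and $\operatorname{Im}t$, and it vanishes only on a null set. ∎

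The lemma is useful only in suitable coordinates, since the DFT matrix itself reduces to a matrix of ones. Fix $T\subset\mathbb Z_N$ with $|T|=K$. We describe $y\in\mathbb C^T$ by the vector
$$g=(\widehat y[0],\dots,\widehat y[K-1])^{\mathsf T},$$
and the values of the masks on $T$ by vectors $c_s\in\mathbb C^K$ with
$$p_s[n]=\sum_{i=0}^{K-1}c_s[i]\,\omega^{in},\qquad n\in T .$$
Both changes of variables are given by invertible Vandermonde matrices.

Let $v_j\in R^K$ be the coefficient vector of the remainder of $X^j$ modulo the monic polynomial $P_T(X)=\prod_{n\in T}(X-\omega^n)$. Evaluating at the roots of $P_T$ shows that $\widehat y[j]=v_j^{\mathsf T}g$. Hence
$$\widehat{p_s\odot y}\,[l]=\sum_i c_s[i]\,v_{l+i}^{\mathsf T}\,g .$$
For a $K\times K$ matrix $H$, define
$$B_{s,l}(H)=\sum_{i,j=0}^{K-1}c_s[i]\,\tilde c_s[j]\;v_{l+i}^{\mathsf T}\,H\,\overline{v_{l+j}} .$$
This is a polynomial over $R$ in $c_s$, $\tilde c_s$ and $H$. If $\tilde c_s=\overline{c_s}$, then $b_{s,l}(y)=B_{s,l}(gg^*)$.

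Since $K$ is a power of $q$, both $P_T$ and its complex conjugate reduce to $(X-1)^K=X^K-1$. So $v_j$ and $\overline{v_j}$ both reduce to $e_{j\bmod K}$. Over $\mathbb F$ we obtain
$$B_{s,l}(H)=\sum_{i,j}c_s[i]\,\tilde c_s[j]\;H[l+i,\,l+j], \tag{2}$$
with indices modulo $K$. This expression no longer depends on $T$.

### 3.3. Step 2: Masks from an elliptic curve

Let $E$ be an ordinary elliptic curve over $\mathbb F$. It has a point $\tau$ of order $K$ [20, Theorem V.3.1]. The group $E(\mathbb F)$ is uncountable and its torsion subgroup is countable. We can therefore fix points
$$\alpha,\ \beta,\ \gamma,\ z_1,\dots,z_S$$
that are linearly independent over $\mathbb Z$. No nontrivial integer combination of them lies in $\mathbb Z\tau$.

For a divisor $D$, let $V(D)$ consist of $0$ and the rational functions $f$ with $\operatorname{div}f\ge-D$. We use two standard facts [20, II.5 and III.3]:

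- *Riemann–Roch:* if $\deg D>0$, then $\dim V(D)=\deg D$.
- *Abel's theorem:* a divisor is principal exactly when it has degree zero and its points sum to zero in $E$.

Write $O_w=\sum_{j=0}^{K-1}(w+j\tau)$ for the orbit of $w$, regarded as a divisor.

**Lemma 2.** *Let $D$ be a sum of $r\ge1$ orbits $O_w$ with $w\in\mathbb Z\alpha+\mathbb Z\beta+\mathbb Z\gamma$, and suppose that $S\rho_K(\mathcal L)\ge rK$. If $Q\in V(D)$ vanishes at $z_s+l\tau$ for all $s$ and all $l\in\mathcal L$, then $Q=0$.*

*Proof.* These are $S\rho_K(\mathcal L)$ distinct points outside the support of $D$. Let $Z$ be the divisor formed by $rK$ of them. If $Q\ne0$, then $\operatorname{div}Q\ge Z-D$, and equality holds because both sides have degree zero. By Abel's theorem, a nontrivial integer combination of the $z_s$ lies in $\mathbb Z\alpha+\mathbb Z\beta+\mathbb Z\gamma+\mathbb Z\tau$. This contradicts independence. ∎

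The space $U=V(O_0)$ has dimension $K$ and is invariant under translation by $\tau$. Since $K\alpha\ne0$, Abel's theorem gives
$$V(O_0-O_\alpha)=\{0\}. \tag{3}$$
We may thus identify $U$ with $\mathbb F^K$ through $f[i]=f(\alpha+i\tau)$. The constant function $1$ corresponds to the vector of ones. A matrix $H=\sum_\nu f_\nu g_\nu^{\mathsf T}$ corresponds to the function $H(z,w)=\sum_\nu f_\nu(z)g_\nu(w)$.

For $z\notin\mathbb Z\tau$, let $\varepsilon_z\in\mathbb F^K$ represent evaluation at $z$, so that $f(z)=\sum_i\varepsilon_z[i]f[i]$ for all $f\in U$. Applying this to a translate of $f$ gives $f(z+l\tau)=\sum_i\varepsilon_z[i]f[l+i]$. By (2),
$$c_s=\varepsilon_z,\quad \tilde c_s=\varepsilon_w\qquad\Longrightarrow\qquad B_{s,l}(H)=H(z+l\tau,\,w+l\tau). \tag{4}$$

Finally, put $\gamma'=\alpha-\beta-\gamma$. There are $\tau$-periodic functions $\psi$ and $\chi$ with
$$\operatorname{div}\psi=O_\alpha+O_{-\alpha-\beta}-O_0-O_{-\beta},\qquad \operatorname{div}\chi=O_\alpha+O_{-\beta}-O_\gamma-O_{\gamma'}. \tag{5}$$
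Indeed, Abel's theorem provides a function with divisor $(\alpha)+(-\alpha-\beta)-(0)-(-\beta)$, and $\psi$ is the product of its $K$ translates by multiples of $\tau$. The function $\chi$ is built in the same way.

## 4. Compressive Phase Retrieval – Almost Every Signal

For property (A), the two steps give an exact criterion.

**Theorem 1.** *Let $N$ be a prime power, let $k\ge2$ divide $N$, and let $\mathcal L\subset\mathbb Z_N$.*

1. *If $S\rho_k(\mathcal L)\ge2k$, then (A) holds for almost all masks. Moreover, each fixed nonzero $x\in\Sigma_k^N$ is determined for almost all masks.*
2. *If $S\rho_k(\mathcal L)<2k$, then (A) fails for all masks. In fact, almost no $x\in\mathbb C^\Gamma$ is determined.*

*Remark.* Two masks and the frequencies $0,\dots,k-1$ satisfy the condition in part 1. They give $2k$ intensities. By (F1), even unconstrained measurement vectors cannot do with fewer.

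*Proof.* Part 2 follows from (1) and (F1).

For part 1, put $K=k$. Fix sets $T_0$ and $T$ with $1\le|T_0|\le k$ and $|T|=k$. We claim that, for almost every joint choice of the masks and of $x\in\mathbb C^{T_0}$, every $y\in\mathbb C^T$ with $b(y)=b(x)$ lies in $\mathbb Tx$.

We use the coordinates of Section 3.2 for $T$ and apply Lemma 1. In both cases below, the parameters over $\mathbb F$ include
$$c_s=\varepsilon_{z_s},\qquad \tilde c_s=\varepsilon_{z_s+\beta}. \tag{6}$$
By (4), $B_{s,l}(H)$ is then the value at $z_s+l\tau$ of the function
$$H(z,z+\beta)\in V(O_0+O_{-\beta}).$$

**Case 1: $T_0\subset T$.** The parameters are $t=(c,x)$ and $\tilde t=(\tilde c,\tilde x)$. For $0\le i<K$, put
$$f[i]=\sum_{n\in T_0}x[n]\,\omega^{in},\qquad \tilde f[i]=\sum_{n\in T_0}\tilde x[n]\,\omega^{-in}.$$
Consider the following system in the unknown $H$:
$$B_{s,l}(H)=0\ \text{ for all } s,l,\qquad \operatorname{rank}[\,H\mid f\,]\le2,\qquad \operatorname{rank}[\,H^{\mathsf T}\mid\tilde f\,]\le2 .$$
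The rank conditions are given by $3\times3$ minors, which are homogeneous in $H$ of degree two or three. If $\tilde t=\overline t$ and $b(y)=b(x)$, then $H=ff^*-gg^*$ is a solution. This matrix is zero only if $y\in\mathbb Tx$. So it suffices to verify the hypothesis of Lemma 1.

Over $\mathbb F$, take (6) and $x=\tilde x=e_n$ for some $n\in T_0$. Then $f=\tilde f=1$. By Lemma 2 with $r=2$, any solution satisfies
$$H(z,z+\beta)\equiv0. \tag{7}$$
This excludes rank one, because a product of nonzero rational functions is nonzero.

Suppose that $H$ has rank two. Then its column space and its row space both contain $1$. So there are nonconstant $h,\tilde h\in U$ with
$$H(z,w)=\kappa_1+\kappa_2h(z)+\big(\kappa_3+\kappa_4h(z)\big)\tilde h(w),\qquad \kappa_1\kappa_4\ne\kappa_2\kappa_3 .$$
By (7),
$$\tilde h(z+\beta)=-\frac{\kappa_1+\kappa_2h(z)}{\kappa_3+\kappa_4h(z)} .$$
The polar divisors of $\tilde h(\cdot+\beta)$ and of $h$ therefore differ by the principal divisor $\operatorname{div}(\kappa_3+\kappa_4h)$. They have a common degree $d\ge1$ and are supported in $O_{-\beta}$ and $O_0$, respectively. Abel's theorem gives $d\beta\in\mathbb Z\tau$, a contradiction. Hence $H=0$.

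**Case 2: $T_0\not\subset T$.** Now $t$ consists of $c$, $x$ and the values $p_s[n]$ for $n\in T_0\setminus T$. Replacing each conjugated parameter in $b_{s,l}(x)$ by its counterpart in $\tilde t$ gives a polynomial $b_{s,l}(t,\tilde t)$ over $R$. Consider the following system in the unknowns $(H,\lambda)$:
$$B_{s,l}(H)=\lambda\, b_{s,l}(t,\tilde t)\ \text{ for all } s,l,\qquad \operatorname{rank}H\le1 .$$
If $\tilde t=\overline t$, any $y\in\mathbb C^T$ with $b(y)=b(x)$ yields the nonzero solution $(gg^*,1)$. Again it suffices to verify the hypothesis of Lemma 1.

Choose $n\in T_0\setminus T$. Over $\mathbb F$, take (6) together with
$$x=\tilde x=e_n,\qquad p_s[n]=\psi(z_s),\qquad \tilde p_s[n]=1,$$
and set the remaining parameters to zero. Then $b_{s,l}(t,\tilde t)=\psi(z_s)=\psi(z_s+l\tau)$.

Let $(H,\lambda)$ be a solution, and write $H=h\tilde h^{\mathsf T}$. Since $\psi\in V(O_0+O_{-\beta})$, Lemma 2 gives
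$$h(z)\,\tilde h(z+\beta)\equiv\lambda\psi(z).$$
If $\lambda=0$, then $H=0$. Otherwise the two divisors
$$\operatorname{div}h+O_0\qquad\text{and}\qquad\operatorname{div}\tilde h(\cdot+\beta)+O_{-\beta}$$
are effective of degree $K$, and by (5) they add up to $O_\alpha+O_{-\alpha-\beta}$. So the first consists of $j$ points of $O_\alpha$ and $K-j$ points of $O_{-\alpha-\beta}$, for some $j$. Abel's theorem gives
$$(2j-K)\,\alpha-(K-j)\,\beta\in\mathbb Z\tau .$$
The two coefficients cannot both vanish, so this contradicts independence. The claim is proved.

**Conclusion.** There are finitely many pairs $(T_0,T)$. By Fubini's theorem, (A) holds for almost all masks.

Fubini's theorem also gives, for each $T_0$, a signal $x'$ with support exactly $T_0$ that is determined for almost all masks. Any $x$ with this support can be written as $u\odot x'$, where $u\in\mathbb C^N$ has no zero entry. Multiplication by $u$ is a bijection of $\Sigma_k^N$. Hence the masks $(p_s)$ determine $x$ exactly when the masks $(u\odot p_s)$ determine $x'$. This proves the second assertion of part 1. ∎

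## 5. Compressive Phase Retrieval – Every Signal

To treat all signals at once, we must exclude every matrix of rank two. This uses both functions $H(z,z)$ and $H(z,z+\beta)$. Assigning each mask to one of them would waste a mask when $S$ is odd. The function $\chi$ lets every mask contribute to both.

**Theorem 2.** *Let $N$ be a prime power, let $k\ge2$ divide $N$, and let $\mathcal L\subset\mathbb Z_N$.*

1. *If $S\rho_k(\mathcal L)\ge4k$, then (B) holds for almost all masks.*
2. *If $S\rho_K(\mathcal L)\ge4K$ for some divisor $K\ge2k$ of $N$, then (C) holds for almost all masks.*
3. *If $S\rho_k(\mathcal L)<4k-2\log_2k-3$, then (B) and (C) fail for all masks.*

*Remark.* Let $N$ be a power of two, let $2k$ divide $N$, and let $k\ge16$. By part 3, three masks never achieve (C), even with all $N$ frequencies. By part 2, four masks achieve it with $2k$ consecutive frequencies. The resulting $8k$ intensities nearly equal the count $8k-4$ that [1, Theorem 1] obtains with unconstrained vectors.

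*Proof.* Part 3 follows from (1) and (F2). Two $k$-sparse signals lie in a common space $\mathbb C^T$ with $|T|=K$. So part 2 follows from part 1, applied with $K$ in place of $k$.

For part 1, put $K=k$ and fix $T$ with $|T|=K$. Consider the system
$$B_{s,l}(H)=0\ \text{ for all } s,l,\qquad \operatorname{rank}H\le2,$$
with parameters $c,\tilde c$. If $\tilde c=\overline c$, two signals in $\mathbb C^T$ with coordinates $f,g$ and equal data give the solution $ff^*-gg^*$. There are finitely many $T$, so it suffices to verify the hypothesis of Lemma 1.

Over $\mathbb F$, take
$$c_s=\varepsilon_{z_s},\qquad \tilde c_s=\varepsilon_{z_s}+\chi(z_s)\,\varepsilon_{z_s+\beta}.$$
Since $B_{s,l}$ is linear in $\tilde c_s$ and $\chi$ is periodic, (4) gives $B_{s,l}(H)=Q(z_s+l\tau)$, where
$$Q(z)=H(z,z)+\chi(z)\,H(z,z+\beta).$$
By (5), the two summands satisfy
$$H(z,z)\in V(2O_0),\qquad \chi(z)H(z,z+\beta)\in V(O_0+O_\gamma+O_{\gamma'}-O_\alpha). \tag{8}$$
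Thus $Q\in V(2O_0+O_\gamma+O_{\gamma'})$.

If $H$ is a solution, Lemma 2 with $r=4$ shows that $Q=0$. Each summand then belongs to both spaces in (8). Their intersection is $V(O_0-O_\alpha)$, which is zero by (3). Therefore
$$H(z,z)\equiv0\qquad\text{and}\qquad H(z,z+\beta)\equiv0 .$$

As before, $H$ cannot have rank one. If it has rank two, write $H(z,w)=f_1(z)g_1(w)+f_2(z)g_2(w)$, with both pairs of functions linearly independent. The two identities give
$$\frac{g_2}{g_1}(z)=-\frac{f_1}{f_2}(z)=\frac{g_2}{g_1}(z+\beta).$$
The nonconstant function $g_2/g_1$ has a pole and is invariant under a translation of infinite order. It therefore has infinitely many poles, which is impossible. Hence $H=0$. ∎

## 6. Compressive Phase Retrieval – Random Frequencies

Let $\mathcal L$ be the set of values of $L$ independent uniform draws from $\mathbb Z_N$. We fix $S$ and $0<\eta<1$ and let $k\to\infty$. The length $N$ may grow arbitrarily fast with $k$, and "with high probability" means with probability tending to one. For $r\in\{2,4\}$, define
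$$L_r(S,k)=\begin{cases}\infty, & S<r,\\ k\ln k, & S=r,\\ k\ln\dfrac{S}{S-r}, & S>r.\end{cases}$$

**Theorem 3.** *Let $N$ be a prime power divisible by $k$. Each of the following holds with high probability.*

1. *If $L\ge(1+\eta)L_2(S,k)$, almost all masks satisfy (A). If $L\le(1-\eta)L_2(S,k)$, no masks do.*
2. *If $L\ge(1+\eta)L_4(S,k)$, almost all masks satisfy (B). If $L\le(1-\eta)L_4(S,k)$, no masks satisfy (B) or (C).*
3. *If $N$ is a power of two, $2k$ divides $N$, and $L\ge(2+\eta)L_4(S,k)$, then almost all masks satisfy (C).*

*Remark.* In the positive statements, the masks can be drawn once from a complex Gaussian distribution, before $\mathcal L$ is known. Above the threshold in part 1, each fixed nonzero $k$-sparse signal is then determined with high probability. The negative statements also cover masks designed with knowledge of $\mathcal L$.

*Proof.* We show that, with high probability,
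$$\begin{aligned} L\ge(1+\eta)L_r(S,k)&\quad\Longrightarrow\quad S\rho_k(\mathcal L)\ge rk,\\ L\le(1-\eta)L_r(S,k)&\quad\Longrightarrow\quad S\rho_k(\mathcal L)\le rk-k^{\eta/2}. \end{aligned} \tag{9}$$
For $S<r$ this follows from $\rho_k(\mathcal L)\le k$. For $S\ge r$, monotonicity lets us assume that $L=(1\pm\eta)L_r(S,k)+O(1)$.

Let $Y=k-\rho_k(\mathcal L)$ be the number of missed residue classes. Its mean is $\mu=k(1-1/k)^L$. Two given classes are both missed with probability $(1-2/k)^L\le(1-1/k)^{2L}$, so $\operatorname{Var}Y\le\mu$.

If $S=r$, then $\mu=k^{\mp\eta+o(1)}$. For the upper sign, Markov's inequality gives $Y=0$ with high probability. For the lower sign, Chebyshev's inequality gives $Y\ge\mu/2\ge k^{\eta/2}$ with high probability.

If $S>r$, Chebyshev's inequality shows that
$$\frac{S\rho_k(\mathcal L)}{k}\longrightarrow S\Big(1-\big(1-\tfrac rS\big)^{1\pm\eta}\Big)$$
in probability. The limit is larger than $r$ for the upper sign and smaller than $r$ for the lower sign. This proves (9).

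Parts 1 and 2 now follow from Theorems 1 and 2. For part 3, note that $L_4(S,2k)=(2+o(1))L_4(S,k)$. Apply (9) with $2k$ and $\eta/4$ in place of $k$ and $\eta$, and then use Theorem 2 with $K=2k$. ∎

*Remark.* The positive statements also hold for a uniformly random subset of size $L$, since such a subset can be coupled to contain $L$ independent draws. The negative statements carry over when $L=o(N)$, because only $o(L)$ draws are then repeated, with high probability.

*Remark.* If $N$ is a power of two and $k\le N/2$ is arbitrary, one may round $k$ up to a power of two in the positive statements and down in the negative ones. The orders of growth in the table therefore hold for all such $k$.

It remains to compare these thresholds with the masks of [1], which are constant outside the reference entry.

**Theorem 4.** *Let $k$ divide $N$ and let $L\le(1-\eta)k\ln k$. With high probability, no family of masks that are each constant on $\mathbb Z_N\setminus\{0\}$ determines any signal in $\mathbb C^\Gamma$, however many masks it contains.*

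*Proof.* For such masks, the data depend only on $x[0]$ and on the values $\widehat x[l]$ with $l\in\mathcal L$. On $\mathbb C^\Gamma$, these are at most $\rho_k(\mathcal L)+1$ different linear functionals. The proof of (9) uses only that $k$ divides $N$, and its case $S=r$ shows that $\rho_k(\mathcal L)\le k-2$ with high probability. The functionals then vanish at a common nonzero $v\in\mathbb C^\Gamma$. For any $x\in\mathbb C^\Gamma$, all signals $x+\lambda v$ have the same data, and their norms are unbounded. ∎

*Remark.* For $k$ of order $\sqrt N$, the rate $k\log N$ of [1] is thus of optimal order for the four masks used there. By Theorem 3, when $N$ is a prime power, almost every perturbation of those masks, however small, lowers the threshold for (A) to $k\ln2$.

## 7. Discussion – Outlook

For prime-power lengths and $k$ dividing $N$, uniqueness is governed by the number of masks times the number of sampled residue classes. Neither a reference entry nor a factor $\log N$ is needed. A factor $\log k$ appears when the number of masks is minimal, because nearly every residue class must then be hit. One more mask removes it.

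The results have three limitations. First, the masks vary in both amplitude and phase, and the proofs give no fast decoder and no quantitative noise bound. They do not replace the algorithm of [1]. Second, the lower bounds come from the support $\Gamma$. They constrain guarantees that cover every support, but not the average behavior over random supports simulated in [1]. Third, for property (C) we have located the threshold only within a factor of two. This factor arises because we treat the union of two supports as one support, and we do not know whether it is necessary.

It would also be interesting to treat lengths with several prime factors. The lower bounds remain valid whenever $k$ divides $N$, but the reduction $\omega\mapsto1$ is no longer available.

## References

[1] Ç. Yapar, V. Pohl, and H. Boche, "Fast compressive phase retrieval from Fourier measurements," arXiv:1410.7351, 2014.

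[2] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, 2006.

[3] Z. Xu, "The minimum number of measurements for almost-everywhere complex phase retrieval," arXiv:2608.15003, 2026.

[4] A. Conca, D. Edidin, M. Hering, and C. Vinzant, "An algebraic characterization of injectivity in phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[5] T. Heinosaari, L. Mazzarella, and M. M. Wolf, "Quantum tomography under prior information," *Commun. Math. Phys.*, vol. 318, 2013.

[6] Y. Wang and Z. Xu, "Phase retrieval for sparse signals," arXiv:1310.0873, 2013.

[7] M. Akçakaya and V. Tarokh, "New conditions for sparse phase retrieval," arXiv:1310.1351, 2013.

[8] A. S. Bandeira, Y. Chen, and D. G. Mixon, "Phase retrieval from power spectra of masked signals," arXiv:1303.4458, 2013.

[9] R. Beinert and G. Plonka, "Sparse phase retrieval of one-dimensional signals by Prony's method," arXiv:1701.08947, 2017.

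[10] R. Pedarsani, D. Yin, K. Lee, and K. Ramchandran, "PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes," arXiv:1408.0034, 2014.

[11] B. G. Bodmann and A. Abouserie, "Spikes, roots, and modulations: Phase retrieval for finitely-supported complex measures," arXiv:2204.00190, 2022.

[12] B. Osgood, A. Siripuram, and W. Wu, "Discrete sampling and interpolation: Universal sampling sets for discrete bandlimited spaces," arXiv:1204.0992, 2012.

[13] B. Alexeev, J. Cahill, and D. G. Mixon, "Full spark frames," *J. Fourier Anal. Appl.*, vol. 18, 2012.

[14] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[15] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, 2005.

[16] P. Jaming, "Uniqueness results in an extension of Pauli's phase retrieval problem," *Appl. Comput. Harmon. Anal.*, vol. 37, 2014.

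[17] B. G. Bodmann and N. Hammen, "Stable phase retrieval with low-redundancy frames," *Adv. Comput. Math.*, vol. 41, 2015.

[18] J.-M. Couveignes and R. Lercier, "Elliptic periods for finite fields," *Finite Fields Appl.*, vol. 15, 2009.

[19] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.

[20] J. H. Silverman, *The Arithmetic of Elliptic Curves*, 2nd ed. Springer, 2009.
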